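\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\DIS}{\mathcal{G}^{\mathrm{DIS}}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\dg}[1]{#1\langle\to\rangle}
\newcommand{\One}{\xrightarrow{\mathsf{1}}}
\newcommand{\PO}{\xrightarrow{\mathsf{P1}}}
\newcommand{\PC}{\xrightarrow{\mathsf{PC}}}
\newcommand{\BPO}{\xrightarrow{\mathsf{bP1}}}
\newcommand{\BPC}{\xrightarrow{\mathsf{bPC}}}

\title{Game Minors: A Short Proof of the Simulation Theorem\\
and Applications to Unfiltered Next-Hop Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

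\begin{abstract}
Brihaye, Geeraerts, Hallet, Monmege and Quoitin proved that, under three
improvement dynamics, a multi-player game on a finite graph simulates each of
its minors. We prove this theorem, for all games and all three dynamics, by a
single construction, which even embeds one dynamics graph in the other. The
same construction gives their theorem on dominant minors when each player owns
at most one state; without this restriction that theorem fails. We then show
that their characterisation of fair termination in next-hop routing by strong
dispute wheels is false in both directions. For unfiltered next-hop games, in
which links may be excluded but individual simple routes may not, we give short
proofs of two replacements. The concurrent dynamics terminates if and only if
there is no strong dispute wheel, and its best-reply version fairly terminates
if and only if the players' favourite edges contain no cycle.
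\end{abstract}

\section{Introduction}

When the players of a game keep revising their strategies, each in their own
interest, they may never reach an equilibrium. Interdomain routing provides the
standard example \cite{GSW}. In the game $\DIS$ of Figure~\ref{fig:games}, two
networks $v_1$ and $v_2$ send traffic to a target $t$. Each would rather go
through the other than use its direct link, and a loop is the worst outcome for
both. If both abandon their direct links at once, they create a loop. If both
then repair it at once, they are back where they started.

Brihaye, Geeraerts, Hallet, Monmege and Quoitin \cite{BGHMQ} introduced
\emph{game minors} in order to recognise such patterns in larger games. The
main theorem of their framework \cite[Theorem~8]{BGHMQ} says that, for the
one-step, positional one-step and positional concurrent dynamics, a game
simulates each of its minors. Termination therefore passes to minors.

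Our first objective is a simpler proof of this theorem at full strength
(Theorem~\ref{thm:minor}). The original proof, which is the only one we know,
builds four relations, according to whether an edge or a state is deleted and
whether strategies have memory. We keep its reduction to a single deletion, and
replace the four relations by one map, which agrees with them on positional
profiles. Two choices make this possible. We view a profile as a list of
independent decisions, as in the agent form of a game \cite{Selten}, so that
the three dynamics share one definition. We also translate paths from the minor
to the game, by inserting the deleted state, instead of erasing it from the
paths of the game. This translation is injective for every kind of deletion,
and the decisions that it misses can all be frozen. No bijection between
histories is needed. For games in which each player owns at most one state, the
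same map proves the theorem on dominant minors \cite[Theorem~9]{BGHMQ}
(Theorem~\ref{thm:dominant}). Example~\ref{ex:dominant} shows that this
restriction cannot simply be dropped.

Our second objective concerns the new routing result of \cite{BGHMQ}. Their
Theorem~14 states that, when permitted routes are ranked by their next hop, the
concurrent dynamics has an infinite fair path if and only if there is a
\emph{strong dispute wheel}. This statement cannot be proved at full strength,
because both implications are false (Examples~\ref{ex:if}
and~\ref{ex:onlyif}). We prove two replacements for \emph{unfiltered} next-hop
games, where every simple route made of usable links is permitted. There,
strong dispute wheels characterise non-termination without fairness
(Theorem~\ref{thm:sdw}), and cycles of favourite edges characterise the failure
of fair termination under best replies (Theorem~\ref{thm:fair}). The argument
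of \cite{BGHMQ} takes a wheel from an earlier theorem on routing and repeatedly
splices it. We read a wheel with two pivots off a single step of the dynamics,
and use no earlier theorem.

Dispute wheels are due to Griffin, Shepherd and Wilfong \cite{GSW}. Variants
with disjointness conditions include the dispute rings of Feamster, Johari and
Balakrishnan \cite{FJB}, who also study next-hop rankings, and the dispute
reels of Cittadini \textit{et al.}~\cite{CDRV}. Laekhanukit, Vetta and Wilfong
\cite{LVW} use the graph of first choices and its cycles to study packet
delivery under a different update rule. The easy half of
Theorem~\ref{thm:fair} corresponds to their observation that the component of
the target in this graph settles. Dynamics on games are also the subject of
Hallet's thesis \cite{Hallet}, whose full text we have not consulted.

All proofs are in the body of the paper. The three counterexamples are in the
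appendix.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,
    every node/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
  \node (a) at (0,1.6) {$v_1$};
  \node (b) at (2.4,1.6) {$v_2$};
  \node (t) at (1.2,0) {$t$};
  \draw[->] (a) to[bend left=12] (b);
  \draw[->] (b) to[bend left=12] (a);
  \draw[->] (a) -- (t);
  \draw[->] (b) -- (t);
  \node (p) at (5.5,2) {$v_1$};
  \node (q) at (8.3,2) {$v_2$};
  \node (r) at (6.9,-0.4) {$v_3$};
  \node (s) at (6.9,1.2) {$t$};
  \draw[->] (p) -- (q); \draw[->] (q) -- (r); \draw[->] (r) -- (p);
  \draw[->] (p) -- (s); \draw[->] (q) -- (s); \draw[->] (r) -- (s);
\end{tikzpicture}
\caption{Left: the game $\DIS$. Right: the arena of
Examples~\ref{ex:dominant} and~\ref{ex:if}.}
\label{fig:games}
\end{figure}

\section{Preliminaries}

The model is that of \cite{BGHMQ}; only the presentation differs.

\paragraph{Games played on graphs.}
A \emph{game} $\G=(V,E,(V_i)_i,(\preceq_i)_i)$ is played on a finite directed
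graph $(V,E)$. A state without successors is \emph{terminal}. The other states
are partitioned into the sets $V_i$, and player $i$ \emph{owns} those of $V_i$.
A \emph{play} is a path that is infinite or ends in a terminal state, and every
other path is a \emph{history}. The preference $\preceq_i$ is a total preorder
on plays. We write $\pi\prec_i\rho$ if $\pi\preceq_i\rho$ and
$\rho\not\preceq_i\pi$.

\paragraph{Sites and strategy profiles.}
A \emph{site} is a place where a decision is taken. For strategies with memory,
the sites are the histories. For positional strategies, they are the
non-terminal states, seen as one-state histories. A site belongs to the owner
of its last state.

A \emph{profile} $\sigma$ assigns to each site $x$ a successor $\sigma(x)$ of
its last state. The \emph{outcome} $\Out(\sigma,x)$ is the play that begins
with $x$ and then follows $\sigma$. We write $\sigma[x\mapsto w]$ for $\sigma$
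with its value at $x$ replaced by $w$, and $\Delta(\sigma,\tau)$ for the set of
sites where $\sigma$ and $\tau$ differ. If $x$ belongs to player $i$, a choice
$w$ is an \emph{improvement} of $\sigma$ at $x$ when
\[
  \Out(\sigma,x)\prec_i\Out(\sigma[x\mapsto w],x).
\]

\paragraph{Game dynamics.}
In each dynamics, a \emph{step} $\sigma\to\tau$ requires that $\tau(x)$ be an
improvement of $\sigma$ at $x$ for every $x\in\Delta(\sigma,\tau)$. The owners
of these sites are said to \emph{move}. The remaining requirements are as
follows.
\begin{itemize}
\item \emph{One-step} dynamics $\One$: the sites are the histories, and
  $|\Delta(\sigma,\tau)|=1$.
\item \emph{Positional one-step} dynamics $\PO$: the sites are the non-terminal
  states, and $|\Delta(\sigma,\tau)|=1$.
\item \emph{Positional concurrent} dynamics $\PC$: the sites are the
  non-terminal states, and $\Delta(\sigma,\tau)$ is non-empty and contains at
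  most one site of each player.
\end{itemize}
We use the best-reply versions $\BPO$ and $\BPC$ only when each player owns at
most one state. They require in addition that each new choice be a \emph{best
reply}, that is, an improvement whose outcome is at least as good as that of
any other improvement at the same state.

The \emph{dynamics graph} $\dg{\G}$ has the profiles as vertices and the steps
as edges. The dynamics \emph{terminates} if this graph has no infinite path. A
player is \emph{enabled} in a profile if they have an improvement. An infinite
path is \emph{fair} unless, from some point on, some player is always enabled
and never moves. A cycle is fair if its infinite repetition is. The dynamics
\emph{fairly terminates} if there is no infinite fair path.

\section{Embeddings: a preorder on the dynamics graphs}

A graph $D$ \emph{simulates} a graph $D'$ \cite{Milner} if there is a relation
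$\sqsubseteq$ with two properties. Every vertex $s'$ of $D'$ satisfies
$s'\sqsubseteq s$ for some vertex $s$ of $D$. Whenever $s'\sqsubseteq s$ and
$s'\to r'$, there is an edge $s\to r$ with $r'\sqsubseteq r$. A \emph{partial
simulation} \cite{BGHMQ} drops the first property, and requires the second only
for $r'$ in the domain of the relation.

An \emph{embedding} of $D'$ in $D$ is an injective map on vertices that sends
edges to edges. Seen as a relation, it is a simulation. Embeddings compose, and
they send infinite paths to infinite paths.

\section{Minors and domination: lifting the profiles}\label{sec:minors}

\begin{definition}[\cite{BGHMQ}]
A \emph{minor} of a game is obtained by a finite sequence of operations of the
following kinds:
\begin{itemize}
\item delete an edge;
\item delete an isolated state;
\item delete a state $v$ that has a unique successor $v'$, provided that no
  predecessor of $v$ has an edge to $v'$, and replace each edge $(u,v)$ by a
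  \emph{new} edge $(u,v')$.
\end{itemize}
Suppose that one operation turns $\G$ into $\G'$. The \emph{lift} of a path $p$
of $\G'$ is the path $\hat p$ of $\G$ obtained by inserting $v$ in each new
edge; thus $\hat p=p$ for the first two operations. Owners are unchanged, and
the preferences of $\G'$ are given by
\begin{equation}\label{eq:pref}
  \pi\preceq_i'\rho
  \iff \hat\pi\text{ and }\hat\rho\text{ are plays of }\G
  \text{ and }\hat\pi\preceq_i\hat\rho .
\end{equation}
\end{definition}

If a state loses its last outgoing edge, it becomes terminal, and
\eqref{eq:pref} leaves the plays that end there incomparable with all plays. We
allow this case. The next proof does not need preferences to be total or
reflexive.

\begin{theorem}\label{thm:minor}
Let $\G'$ be a minor of a game $\G$, and let ${\to}\in\{\One,\PO,\PC\}$. Then
$\dg{\G'}$ embeds in $\dg{\G}$. In particular $\dg{\G}$ simulates $\dg{\G'}$,
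and if $\to$ terminates for $\G$, then it terminates for $\G'$.
\end{theorem}

\begin{proof}
Since embeddings compose, we may assume that $\G'$ results from one operation.
The map $x\mapsto\hat x$ sends the sites of $\G'$ injectively to sites of $\G$
with the same owner. Fix any profile $\delta$ of $\G$. Lift each profile
$\sigma$ of $\G'$ to the profile
\[
  \hat\sigma(y)=
  \begin{cases}
    \text{the state that follows $\hat x$ in the lift of $x\,\sigma(x)$}
      &\text{if $y=\hat x$ for a site $x$ of $\G'$},\\
    \delta(y)&\text{otherwise}.
  \end{cases}
\]
The value $\hat\sigma(\hat x)$ is $\sigma(x)$, or the deleted state $v$ if this
choice uses a new edge. So, for a given $x$, it depends only on $\sigma(x)$,
and it determines $\sigma(x)$. Hence the lifting is injective, and
\begin{equation}\label{eq:delta}
  \Delta(\hat\sigma,\hat\tau)=\{\hat x\mid x\in\Delta(\sigma,\tau)\}.
\end{equation}
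Starting from $\hat x$, the profile $\hat\sigma$ copies each old edge of
$\Out(\sigma,x)$. In place of a new edge $(u,v')$ it goes to $v$, where the
only choice is $v'$. Thus
\begin{equation}\label{eq:out}
  \Out(\hat\sigma,\hat x)=\widehat{\Out(\sigma,x)}
  \quad\text{whenever the right-hand side is a play of $\G$}.
\end{equation}

Now let $\sigma\to\tau$, and let $x\in\Delta(\sigma,\tau)$ belong to player
$i$. Then $\Out(\sigma,x)\prec_i'\Out(\sigma[x\mapsto\tau(x)],x)$. The lift of
$\sigma[x\mapsto\tau(x)]$ is $\hat\sigma[\hat x\mapsto\hat\tau(\hat x)]$, so
\eqref{eq:pref} and \eqref{eq:out} give
\[
  \Out(\hat\sigma,\hat x)\prec_i
  \Out(\hat\sigma[\hat x\mapsto\hat\tau(\hat x)],\hat x).
\]
By \eqref{eq:delta}, every change from $\hat\sigma$ to $\hat\tau$ is therefore
an improvement, and each player changes as many sites as from $\sigma$ to
$\tau$. Hence $\hat\sigma\to\hat\tau$.
\end{proof}

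Best replies and fairness call for a more restrictive notion \cite{BGHMQ}. An
edge $(v,w)$ with $v\in V_i$ is \emph{dominated} by an edge $(v,w')$ if
$\Out(\sigma[v\mapsto w],v)\prec_i\Out(\sigma[v\mapsto w'],v)$ for all
positional profiles $\sigma$. A minor is \emph{dominant} if the first operation
is applied only to edges that are dominated in the current game.

\begin{theorem}\label{thm:dominant}
Let $\G$ be a game in which each player owns at most one state. Let $\G'$ be a
dominant minor of $\G$, and let ${\to}\in\{\BPO,\BPC\}$. Then the lifting of
profiles is a simulation of $\dg{\G'}$ by $\dg{\G}$ whose inverse is a partial
simulation, and every fair cycle of $\dg{\G}$ is the lift of a fair cycle.
Moreover, $\to$ fairly terminates for $\G$ if and only if it does for $\G'$.
\end{theorem}

\begin{proof}
We show two facts.
\begin{enumerate}
\item[(a)] The steps from $\hat\sigma$ are exactly the lifts of the steps from
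  $\sigma$, with the same moving players.
\item[(b)] Every infinite fair path of $\dg{\G}$ reaches a lifted profile.
\end{enumerate}
Fact (a) gives both simulations. It also shows that $\sigma$ and $\hat\sigma$
have the same enabled players, so a path is fair if and only if its lift is.
With (b), every infinite fair path of $\dg{\G}$ is eventually the lift of a
fair path, which gives the other claims. It follows too that (a) and (b)
together are preserved by composition, so we consider one operation.

No state becomes terminal, so plays lift to plays. By \eqref{eq:pref} and
\eqref{eq:out}, the choices at a state of $\G'$ compare under $\sigma$ as their
lifts do under $\hat\sigma$. If a state is deleted, every profile is a lift,
and (a) and (b) follow.

If a dominated edge $e$ is deleted, the lifts are the profiles that avoid $e$.
Whenever $e$ is an improvement, the edge that dominates it is a strictly better
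one. So the best replies are the same in both games, which is (a). The owner of
the source of $e$ is enabled as long as $e$ is in use, and has no other state
at which to move. A fair path therefore abandons $e$, which is (b).
\end{proof}

\section{Applications to next-hop routing convergence}\label{sec:routing}

\paragraph{One target games.}
A \emph{one target game} (1TG) \cite{BGHMQ} has a single terminal state $t$.
Each player owns one state, with which we identify the player, and profiles are
positional. Some simple paths ending in $t$, including $t$ itself, are
\emph{permitted}, and every suffix of a permitted path is permitted. The other
plays are \emph{forbidden}. Among the plays that start in $v$, player $v$ finds
the forbidden ones equivalent, and strictly worse than the permitted ones. Two
permitted paths from $v$ can be equivalent for $v$ only if they have the same
first edge. In a \emph{neighbour one target game} (N1TG), two permitted paths
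from $v$ with the same first edge are always equivalent for $v$.

Call an edge \emph{usable} if it lies on a permitted path. In an N1TG, each
player compares permitted paths by a strict ranking of their usable outgoing
edges. We call an N1TG \emph{unfiltered} if every simple path to $t$ made of
usable edges is permitted. This expresses the idea that a network cares only
about its next hop and about reaching the target. It is not part of the formal
definition in \cite{BGHMQ}.

Let $R(\sigma)$ be the set of states whose outcome under $\sigma$ is permitted.
By suffix closure, these outcomes stay inside $R(\sigma)$. An improvement at
$v$ produces a permitted path, which cannot return to $v$. Hence, in any 1TG,
\begin{equation}\label{eq:imp}
  w\text{ improves }\sigma\text{ at }v
  \iff v\,\Out(\sigma,w)\text{ is permitted and }
  \Out(\sigma,v)\prec_v v\,\Out(\sigma,w).
\end{equation}

\paragraph{Brihaye \textit{et al.}: strong dispute wheels.}
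A \emph{dispute wheel} \cite{GSW} consists of \emph{pivots} $u_1,\dots,u_k$
and, for each $i$ modulo $k$, a permitted path $\pi_i$ (a \emph{spoke}) and a
history $h_i$, both starting in $u_i$, such that $h_i\pi_{i+1}$ is permitted
and $\pi_i\prec_{u_i}h_i\pi_{i+1}$. It is \emph{strong} (an SDW) if
\begin{itemize}
\item $h_1\cdots h_k$ goes once round a simple cycle $C$;
\item each spoke meets $C$ only in its first state; and
\item two spokes that meet coincide from that point on.
\end{itemize}
This restates the pairwise disjointness conditions of \cite{BGHMQ}, listed as
conditions 1--5 in the proof of their Theorem~14.

\begin{lemma}\label{lem:step}
In an unfiltered N1TG, every infinite path of $\PC$ has a step in which two of
the moving players are the pivots of an SDW with $k=2$.
\end{lemma}

\begin{proof}
Consider a step $\sigma\PC\tau$. By \eqref{eq:imp} and the definition of
$R(\sigma)$,
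\begin{equation}\label{eq:perm}
  v\,\Out(\sigma,\tau(v))\text{ is permitted, for every player $v$ that moves
  or lies in $R(\sigma)$}.
\end{equation}
For such a player, $(v,\tau(v))$ is usable and $\tau(v)\in R(\sigma)$. By
iteration, $\Out(\tau,v)$ consists of usable edges and stays in $R(\sigma)$
after its first state. If the edges chosen by $\tau$ form no cycle inside
$R(\sigma)$, this outcome is a simple path to $t$, and so $v\in R(\tau)$.

If this happened at every step, each player would keep a permitted outcome
after their first move. All their later moves would go strictly up their
ranking, and the path would be finite. So there is a step $\sigma\PC\tau$ in
which $\tau$ has a simple cycle $C$ inside $R(\sigma)$.

For $v\in C$, let $\ell(v)$ be the last state of $C$ on $\Out(\sigma,\tau(v))$.
The path in \eqref{eq:perm} is simple, so $\ell(v)\neq v$. Choose $v\in C$, and
put $u_1=\ell(v)$ and $u_2=\ell(u_1)\neq u_1$. Let $\pi_i=\Out(\sigma,u_i)$,
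and cut $C$ into two arcs $h_1,h_2$ starting in $u_1,u_2$. The spokes meet $C$
only in their first states. They coincide once they meet, since both follow
$\sigma$. Each path $h_i\pi_{i+1}$ is simple and made of usable edges, so it is
permitted. Finally $u_i$ moves, because $\sigma(u_i)\notin C$ and
$\tau(u_i)\in C$. As $u_i\in R(\sigma)$, this move goes up its ranking, and
therefore $\pi_i\prec_{u_i}h_i\pi_{i+1}$.
\end{proof}

\begin{theorem}\label{thm:sdw}
Let $\G$ be an unfiltered N1TG. Then $\PC$ does not terminate for $\G$ if and
only if $\G$ has an SDW. In that case $\G$ has an SDW with two pivots.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, it remains to obtain a cycle from an SDW. We use the
oscillation of \cite[Theorem~13]{BGHMQ}. Let $\sigma$ follow the spokes, and
follow $C$ at the states of $C$ that are not pivots. Let $\tau$ be the same
profile, except that the pivots follow $C$ too. In $\sigma$, a pivot $u_i$ that
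switches alone exchanges $\pi_i$ for $h_i\pi_{i+1}$. In $\tau$, it exchanges an
infinite play for $\pi_i$. Both are improvements, so $\sigma\PC\tau\PC\sigma$.
\end{proof}

In the next statement we identify games up to renaming. We ignore players
without states, and compare only the positional plays that start in a player's
own state.

\begin{corollary}\label{cor:dis}
Let $\G$ be an unfiltered N1TG. Then $\PC$ does not terminate for $\G$ if and
only if $\DIS$ is a minor of $\G$.
\end{corollary}

\begin{proof}
If $\DIS$ is a minor, apply Theorem~\ref{thm:minor}. Conversely, take an SDW
with two pivots. Delete the edges outside it, and then the isolated states. Now
delete the states other than $u_1,u_2,t$ one by one. Such a state $v$ has a
unique successor $v'$, and $v,v'$ are both on the cycle or both off it. Only
the pivots have two successors, one on the cycle and one off it, so each
deletion is allowed. In the resulting game,
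$(u_iu_{i+1})^\omega\prec_{u_i}u_it\prec_{u_i}u_iu_{i+1}t$ for $i=1,2$.
\end{proof}

\paragraph{Fair termination: cycles of favourite edges.}
In \cite{BGHMQ}, safety of the routing protocol is modelled by fair termination
of $\BPC$. For unfiltered games it has a simple criterion. The \emph{favourite}
edge of a player is their top-ranked usable edge, if they have a usable edge.

\begin{theorem}\label{thm:fair}
Let $\G$ be an unfiltered N1TG. Then $\BPC$ fairly terminates for $\G$ if and
only if the favourite edges contain no cycle.
\end{theorem}

\begin{proof}
Suppose that there is no such cycle, and consider an infinite fair path.
Players without usable edges never move. From any other player $v$, the
favourite edges form a permitted path to $t$. We show by induction on its
length that $v$ eventually keeps its favourite edge for ever. Once the later
players on this path do so, $v$ is enabled exactly when it does not use its
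favourite edge, and that edge is then its only best reply. By fairness, $v$
adopts it. So eventually nobody moves, a contradiction.

Conversely, let $C$ be a cycle of favourite edges. Start from a profile that
follows $C$, and let the players outside $C$ improve one at a time. By
Lemma~\ref{lem:step} this process stops. We obtain a profile $\tau$ that
follows $C$ and whose set $U$ of enabled players is contained in $C$. Note that
$C$ is disjoint from $R(\tau)$.

We claim that $|U|\geq2$. Given $v\in C$, take a permitted path that starts
with the favourite edge of $v$. Let $x$ be its last state outside $R(\tau)$,
and let $y$ be the next state. The second state of the path is in $C$, so
$x\neq v$. The path $x\,\Out(\tau,y)$ is simple and made of usable edges, so it
is permitted, and $x\in U$ by \eqref{eq:imp}. Thus $U$ contains a state other
than $v$ for every $v\in C$, which proves the claim.

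Let all the players of $U$ play best replies, giving $\tau\BPC\sigma$. Each of
them now leaves $C$ directly for $R(\tau)$, where the outcomes have not
changed. In $\sigma$, the favourite edge of $u\in U$ offers the path that
follows $C$ to the next member $u'\neq u$ of $U$ and continues as
$\Out(\sigma,u')$. This path is simple and made of usable edges, so the
favourite edge is a best reply. Hence $\tau\BPC\sigma\BPC\tau$. This cycle is
fair, since the players of $U$ move and the others are not enabled in $\tau$.
\end{proof}

\section{Perspectives}

A fair path of $\BPC$ is also a fair path of $\PC$. For unfiltered N1TGs,
Theorems~\ref{thm:fair} and~\ref{thm:sdw} therefore give
\[
  \text{cycle of favourite edges}
  \;\Longrightarrow\;
  {\PC}\text{ does not fairly terminate}
  \;\Longrightarrow\;
  \text{SDW}.
\]
The second implication is the half of \cite[Theorem~14]{BGHMQ} that holds for
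these games. We have not obtained an exact structural criterion for fair
termination of $\PC$, even in the unfiltered case. It would also be useful to
know which route filters preserve Theorem~\ref{thm:sdw}.

\appendix

\section{Appendix to Section~\ref{sec:minors}}

The next two examples use the arena on the right of Figure~\ref{fig:games}: a
cycle $v_1v_2v_3$, with an edge from each $v_i$ to $t$. Both the arena and its
oscillation come from the appendix of \cite{BGHMQ}, where they show that minors
do not preserve fair termination.

\begin{example}[Theorem~\ref{thm:dominant} can fail when a player owns two
states]\label{ex:dominant}
Player 1 owns $v_1$ and $v_3$, and player 2 owns $v_2$. Their preferences are
\[
  v_1t\prec_1v_1v_2t\prec_1v_3t,\qquad v_2t\prec_2v_2v_3v_1t,
\]
and all unlisted plays are equivalent and worst. The edge $(v_3,v_1)$ is
dominated by $(v_3,t)$. Once it is deleted, the outcome from $v_2$ does not
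depend on player~1. Player 2 then moves at most once, player 1 moves at most
twice, and $\BPC$ terminates.

In the original game, keep the edge $(v_3,v_1)$ in use, and let $v_1$ and $v_2$
alternate together between their edges to $t$ and their edges on the cycle.
Each change is an improvement. For a player with several states, the best-reply
condition of \cite{BGHMQ} asks that no other improvement of that player give a
better outcome from the updated state. The only other improvement here is that
of player 1 at $v_3$. From $v_1$ it gives $v_1t$ when the actual change gives
$v_1v_2t$, and $v_1v_2v_3t$ when the actual change gives $v_1t$. So this is a
cycle of $\BPC$. Both players move, so it is fair, contrary to
\cite[Theorem~9]{BGHMQ}.
\end{example}

\section{Appendix to Section~\ref{sec:routing}}

\begin{example}[An SDW without an infinite fair path]\label{ex:if}
Give each $v_i$ to a different player, and permit all simple paths to $t$.
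Players $v_1$ and $v_2$ rank their edge on the cycle first, and $v_3$ ranks its
edge to $t$ first. This is an unfiltered N1TG. It has an SDW with pivots
$v_1,v_2$, spokes $v_1t,v_2t$, and $h_1=v_1$, $h_2=v_2v_3$. It therefore has
$\DIS$ as a minor.

The favourite edges form the path $v_1v_2v_3t$. Each player has two choices, so
$\PC$ and $\BPC$ coincide, and both fairly terminate by
Theorem~\ref{thm:fair}. Concretely, fairness makes $v_3$ settle, then $v_2$,
then $v_1$. This refutes the `if' directions of Theorem~14 and Proposition~15
of \cite{BGHMQ}. The step that fails in their proof of Theorem~14 is the last
one, which turns an arbitrary cycle into a fair cycle.
\end{example}

\begin{example}[A fair cycle without an SDW]\label{ex:onlyif}
Take six players $a_i,b_i$, with indices modulo 3. The successors of $a_i$ are
$t$ and $b_{i+1}$, and those of $b_i$ are $a_i$ and $b_{i+1}$. Each player has
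exactly two permitted paths:
\[
  a_it\;\prec_{a_i}\;a_ib_{i+1}b_{i+2}a_{i+2}t,
  \qquad
  b_ib_{i+1}a_{i+1}t\;\prec_{b_i}\;b_ia_it .
\]
Together with $t$, these paths are closed under suffixes. The two paths of each
player have different first edges, so this is an N1TG. It is not unfiltered.

Let $\sigma_i$ be the profile in which every $a_j$ chooses $t$, player $b_i$
chooses $b_{i+1}$, and each other $b_j$ chooses $a_j$. From $\sigma_{i+1}$,
make the following changes one after the other:
\[
  a_i\mapsto b_{i+1},\qquad b_{i+1}\mapsto a_{i+1},\qquad
  b_i\mapsto b_{i+1},\qquad a_i\mapsto t .
\]
The first two replace a player's worse permitted path by the better one. The
last two replace the forbidden paths $b_ia_ib_{i+1}a_{i+1}t$ and
$a_ib_{i+1}a_{i+1}t$ by permitted ones. The result is $\sigma_i$. Three such
rounds form a cycle of $\PC$ in which every player moves, so it is fair.

Suppose that there is an SDW, with cycle $C$. The spoke of each pivot is its
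worse permitted path, and the next spoke is a suffix of its better one. So a
pivot $b_i$ is followed by $a_i$, and a pivot $a_i$ is followed by $b_{i+1}$ or
$a_{i+2}$. At least two of the $a_j$ are therefore pivots, and modulo 3 we can
name them $a_i$ and $a_{i+1}$. The cycle $C$ contains the edge
$(a_{i+1},b_{i+2})$. Hence $b_{i+1}$ is not a pivot, as its spoke would meet
$C$ in $b_{i+2}$. But then $C$ also contains the path $a_ib_{i+1}b_{i+2}$, so
it enters $b_{i+2}$ by two different edges, a contradiction.

This refutes the `only if' direction of \cite[Theorem~14]{BGHMQ}, and shows
that Theorem~\ref{thm:sdw} does not extend to all N1TGs. The analogous
phenomenon for dispute rings, an unsafe system that has none, was observed in
\cite{FJB}.
\end{example}

\end{document}
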